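# Optimal Reduced Search Spaces and Sharper FPT Approximations for Constrained Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feng, Zhang, Huang, Xu and Wang showed that $O(k\epsilon^{-3})$ adaptively sampled clients form a reduced search space for metric $k$-median, and derived FPT approximation algorithms for five constrained clustering problems. We prove that the optimal size is $\Theta(k/\epsilon)$ for $k$-median and $\Theta(k/\epsilon^2)$ for $k$-means (the lower bounds hold for $k\ge2$ and $\epsilon\le1/4$). The upper bounds come with a stronger guarantee, which we use to give better randomized algorithms for all five problems in general metrics.

For clustering with ordered service installation costs, fault tolerant clustering and priority clustering, we obtain the ratios $1+2/e+\epsilon$ for $k$-median and $1+8/e+\epsilon$ for $k$-means. These are optimal in FPT time under randomized Gap-ETH. For fault tolerant clustering, the running time also drops from $(k/\epsilon)^{O(k)}n^{O(1)}$ to $(1/\epsilon)^{O(k)}n^{O(1)}$. We reach the same single-exponential time for non-uniform capacities and lower bounds, even imposed together, while keeping the ratios $3+\epsilon$ and $9+\epsilon$.

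**Keywords and phrases** clustering, approximation algorithms, fixed-parameter tractability, adaptive sampling

## 1 Introduction

An instance of $k$-median consists of clients and candidate facilities in a metric space. One opens at most $k$ facilities and pays the distance from every client to the facility serving it. In $k$-means, the distances are squared.

Without side constraints, the parameterized approximability of both problems is understood. Cohen-Addad et al. [5] obtained the ratios $1+2/e+\epsilon$ and $1+8/e+\epsilon$ in FPT($k$) time. They also proved that, under Gap-ETH, no FPT($k$) algorithm achieves a constant ratio below $1+2/e$ or $1+8/e$, respectively. Recent preprints reach $1+2/e+\epsilon$ for $k$-median in polynomial time [17], and for matroid median in FPT time [14].

Less is known when the constraints affect the assignment of clients. Cohen-Addad and Li [6] gave FPT ratios $3+\epsilon$ and $9+\epsilon$ for capacitated clustering, and Dai, Li and Peng [7] extended the former to general norms. Feng et al. [10] and Goyal, Jaiswal and Kumar [12] obtained these ratios for many constraints at once by sampling clients. The sample has size $O(k\epsilon^{-3})$ in [10] and is quadratic in $k$ in [12]. The algorithms of [6, 10, 12] run in $(k/\epsilon)^{O(k)}n^{O(1)}$ time. Two obstacles stand in the way of improving them.

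- **The ratio.** A sampled client confines an optimal facility to a ball, and an arbitrary facility of that ball can triple the distances. The algorithm of [5] chooses within the balls by submodular maximization. With installation costs, this formulation no longer applies directly, since a facility helps a client only if we pay to install the client's service there.
- **The running time.** Guessing a center and a radius separately for each ball takes $k^{\Omega(k)}$ time. For unconstrained $k$-median, this has been avoided by amortizing the radius guesses [18]. Constraints add further choices, such as trading the radius of a facility against its capacity.

### 1.1 Our techniques and results

Let $\mathcal D$ and $\mathcal F$ be the sets of clients and facilities, and let $d$ be the metric. Several points may share a location. All numbers are rational, and $n$ is the encoding length of the instance. Put $z=1$ for $k$-median and $z=2$ for $k$-means, and define

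$$\Delta=d^z,\qquad \Phi(i,\mathcal A)=d(i,\mathcal A)^z,\qquad \Phi(\mathcal B,\mathcal A)=\sum_{j\in\mathcal B}\Phi(j,\mathcal A),\qquad \gamma_z=1+\frac{3^z-1}{e}.$$

A *$k$-assignment* is a map $c:\mathcal D\to\mathcal F$ with at most $k$ values. Its cost is $\mathrm{cost}(c)=\sum_j\Delta(j,c(j))$.

▶ **Definition 1.** *A random set $\mathcal H\subseteq\mathcal D$ is a* strong $(k,\epsilon)$-reduced search space *if, for each fixed $k$-assignment $c$, with probability at least $4/5$,*

$$\sum_{j\in\mathcal D}\max\{\Delta(j,c(j)),\ \Phi(c(j),\mathcal H)\}\le(1+\epsilon)\,\mathrm{cost}(c).\tag{1}$$

The reduced search spaces of [10] require only that, with constant probability,

$$\sum_{j\in\mathcal D}\Phi(c(j),\mathcal H)\le(1+\epsilon)\,\mathrm{cost}(c).\tag{2}$$

Inequality (2) says that the sample is as close to a facility as its clients are on average. Inequality (1) makes this comparison client by client, up to a small total error.

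We show that $O(k\epsilon^{-z})$ samples give (1), and that $\Omega(k\epsilon^{-z})$ are needed even for (2). This strengthens Theorem 5 of [10] and makes its size bound tight. Table 1 lists the algorithmic results. All of our algorithms are randomized and succeed with constant probability.

**Table 1.** Ratios for $k$-median and $k$-means, omitting $+\epsilon$ and factors $n^{O(1)}$. The previous ratios are the best FPT ratios we found in the literature, and all take time $(k/\epsilon)^{O(k)}$.

| Problem | Previous ratios | Our ratios | Our time |
|---|---|---|---|
| Capacitated | $3,\ 9$ [6, 10] | $3,\ 9$ | $(1/\epsilon)^{O(k)}$ |
| Lower-bounded | $3,\ 9$ [10] | $3,\ 9$ | $(1/\epsilon)^{O(k)}$ |
| Priority | $3,\ 9$ [10] | $1+2/e,\ 1+8/e$ | $(k/\epsilon)^{O(k)}$ |
| Fault tolerant | $3,\ 9$ [10, 12] | $1+2/e,\ 1+8/e$ | $(1/\epsilon)^{O(k)}$ |
| Ordered service installation costs | $4.39,\ 19.53$ [10] | $1+2/e,\ 1+8/e$ | $(k/\epsilon)^{O(k)}$ |

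1. **Capacitated and lower-bounded clustering.** We allow each facility an arbitrary set of admissible loads. Instead of guessing radii, we draw an approximate load vector from a polytope of dimension less than $k$, and then restore exact feasibility by dynamic programming. Here we improve the running time but not the ratios.
2. **Priority clustering.** We round a linear program over the balls. This is a fairly direct extension of [5], and it provides the rounding lemma for the next problem.
3. **Fault tolerant clustering.** With $k\epsilon^{-O(1)}$ samples, we divide all facilities into $k\epsilon^{-O(1)}$ types. It then suffices to guess how many optimal facilities have each type. This improves the ratios and the running time together.
4. **Clustering with service installation costs.** We assume the ordering condition of Shmoys, Swamy and Levi [19], as does [10]. The algorithm of [10] first chooses facilities and then installs services, and the two losses multiply. We make both decisions in one convex quadratic program. Its analysis uses the stronger inequality (1).

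Each of the last three problems contains the unconstrained problem. By the hardness result of [5], their ratios are therefore optimal among randomized FPT algorithms, assuming the randomized form of Gap-ETH.

## 2 An optimal reduced search space

We use the same sampler as [10], namely the adaptive sampling of Arthur and Vassilvitskii [3].

**Algorithm 1.** Start with a set $\mathcal H$ consisting of one arbitrary client. Repeat the following round $250k+\lceil1000k(3/\epsilon)^z\rceil$ times: add to $\mathcal H$ a client $j$ drawn with probability $\Phi(j,\mathcal H)/\Phi(\mathcal D,\mathcal H)$. Stop early if $\Phi(\mathcal D,\mathcal H)=0$.

### 2.1 A general idea

The analysis in [10] counts the clusters whose facility is already close to $\mathcal H$. It records no progress until a cluster crosses a threshold. We instead give every client the gap

$$u_j=\max\{0,\ d(c(j),\mathcal H)-d(j,c(j))\}.$$

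Since $u_j\le d(j,\mathcal H)$, clients with large gaps are likely to be drawn. Drawing a client removes all smaller gaps in its cluster. The expected progress is thus quadratic in $\sum_ju_j^z$, and this sum decays like $k/s$ over $s$ rounds.

▶ **Theorem 2.**

*(a) For $0<\epsilon\le1$, Algorithm 1 returns a strong $(k,\epsilon)$-reduced search space of size $O(k\epsilon^{-z})$.*

*(b) For $k\ge2$ and $0<\epsilon\le1/4$, there is an instance with the following property. If a random set $\mathcal H\subseteq\mathcal D$ satisfies (2) with probability at least $p$ for each fixed $k$-assignment, then $\mathbf E|\mathcal H|\ge\frac p2(k-1)(4\epsilon)^{-z}$.*

### 2.2 Proof of Theorem 2

Fix $c$, with nonempty clusters $\mathcal D_t$ and facilities $c_t$, and write $C=\mathrm{cost}(c)$. The first lemma follows the argument of Aggarwal, Deshpande and Kannan [1].

▶ **Lemma 3.** *After $250k$ rounds, $\Phi(\mathcal D,\mathcal H)\le50C$ with probability at least $9/10$.*

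**Proof.** Let $\rho_t^z$ be the average of $\Delta(j,c_t)$ over $\mathcal D_t$, and let $R_t=d(c_t,\mathcal H)$. Minkowski's inequality gives $\Phi(\mathcal D_t,\mathcal H)\le|\mathcal D_t|(\rho_t+R_t)^z$. Call $t$ *settled* if $R_t\le4\rho_t$. Settled clusters contribute at most $25C$ to $\Phi(\mathcal D,\mathcal H)$.

In an unsettled cluster, at least half of the clients lie within $2\rho_t$ of $c_t$. Drawing any of them settles $t$, and each is at distance at least $R_t/2$ from $\mathcal H$. Their share of $\Phi(\mathcal D_t,\mathcal H)$ is therefore at least $\frac12(2/5)^z\ge2/25$.

Thus a round that starts with $\Phi(\mathcal D,\mathcal H)>50C$ settles a new cluster with probability at least $1/25$. The expected number of such rounds is at most $25k$. Since $\Phi(\mathcal D,\mathcal H)$ never increases, Markov's inequality proves the lemma. ◀

▶ **Lemma 4.** *Let $Y=\sum_ju_j^z$. Starting from any $\mathcal H$ with $\Phi(\mathcal D,\mathcal H)\le50C$, after $s\ge1$ more rounds we have $\mathbf E[Y]\le100kC/s$.*

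**Proof.** We have $Y\le\Phi(\mathcal D,\mathcal H)$, so we may assume $C>0$. Gaps never increase. Client $j\in\mathcal D_t$ is drawn with probability at least $u_j^z/(50C)$. If it is drawn and $0<u_{j'}\le u_j$ for some $j'\in\mathcal D_t$, then $d(j,c_t)\le d(j',c_t)$, so $u_{j'}$ becomes zero. The expected decrease of $Y$ in one round is therefore at least

$$\frac1{50C}\sum_t\sum_{\substack{j,j'\in\mathcal D_t\\u_{j'}\le u_j}}u_j^zu_{j'}^z\ \ge\ \frac1{100C}\sum_t\Big(\sum_{j\in\mathcal D_t}u_j^z\Big)^2\ \ge\ \frac{Y^2}{100kC}.$$

Let $y_s$ be the expectation of $Y$ after $s$ rounds. Jensen's inequality gives $y_{s+1}\le y_s-y_s^2/(100kC)$. As long as $y_{s+1}>0$, this implies $1/y_{s+1}\ge1/y_s+1/(100kC)$, and the bound follows. ◀

**Proof of (a).** By the two lemmas and Markov's inequality, the final set has $Y\le(\epsilon/3)^zC$ with probability at least $(9/10)^2>4/5$. The left side of (1) equals $\sum_j(d(j,c(j))+u_j)^z$. By Minkowski's inequality, it is at most $(1+\epsilon/3)^zC\le(1+\epsilon)C$. ◀

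**Proof of (b).** Put $r=\lfloor1/(2\epsilon)\rfloor\ge1/(4\epsilon)$ and $M=(k-1)r^z\ge k$. Join a facility $o$ to $M$ clients by edges of length 1. Attach a private facility to each client by an edge of length $r$, and take the resulting tree metric.

Choose a uniformly random set $J$ of $k-1$ clients, independently of $\mathcal H$. Assign the clients of $J$ to their private facilities, and all other clients to $o$. This costs at most $2(k-1)r^z$. For nonempty $\mathcal H$, the left side of (2) exceeds the cost by

$$|J\setminus\mathcal H|\,\big((r+2)^z-r^z\big)\ge2r^{z-1}|J\setminus\mathcal H|.$$

Hence (2) forces $|J\setminus\mathcal H|\le\epsilon r(k-1)\le(k-1)/2$. It follows that $p(k-1)/2\le\mathbf E|J\cap\mathcal H|=(k-1)\mathbf E|\mathcal H|/M$. ◀

## 3 The selection algorithms

Assume $0<\epsilon\le1/2$. We prove ratios with an error of $O(\epsilon)$, which rescaling turns into $\epsilon$.

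To *guess* a value means to try all possibilities and keep the cheapest feasible solution. A random step with success probability $p$ is repeated $O(1/p)$ times. By Markov's inequality, $O(1/\epsilon)$ repetitions turn a bound on the expected cost into a bound that holds with constant probability, at the loss of a factor $1+\epsilon$.

Fix an optimal solution of cost $\mathrm{opt}$ in which every open facility serves a client. We guess the number of these facilities and call it $k$. Denote them by $c_1^*,\dots,c_k^*$, and let $\mathcal D_t^*$ be the set of clients served by $c_t^*$. Let $C^*\le\mathrm{opt}$ be the connection cost. We also guess $U$ with $\mathrm{opt}\le U\le2\,\mathrm{opt}$, from zero and polynomially many powers of two.

Run Algorithm 1. If a client must be served by $l_j$ facilities, it enters the sampling as $l_j$ copies. For a facility $i$, let $h(i)$ be its nearest point in $\mathcal H$, with ties broken in a fixed way, and put $R(i)=d(i,h(i))$. Write $h_t=h(c_t^*)$ and $R_t=R(c_t^*)$. We condition on (1), which now reads

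$$\sum_t\sum_{j\in\mathcal D_t^*}\max\{d(j,c_t^*),R_t\}^z\le(1+\epsilon)C^*.\tag{3}$$

By the triangle inequality, it implies

$$\sum_t\sum_{j\in\mathcal D_t^*}\Delta(j,h_t)\le2^z(1+\epsilon)C^*\le8\,\mathrm{opt}.\tag{4}$$

### 3.1 Capacitated and lower-bounded clustering

Let $N=|\mathcal D|$. Each facility $i$ has a set $L_i\subseteq\{1,\dots,N\}$, and if $i$ is open, the number of clients it serves must belong to $L_i$. Capacities and lower bounds are special cases.

For each $h\in\mathcal H$, guess $k_h=|\{t:h_t=h\}|$. There are at most $\binom{|\mathcal H|+k}{k}=(1/\epsilon)^{O(k)}$ possibilities in total. Let $\mathcal G=\{h:k_h>0\}$, so that $|\mathcal G|\le k$. A *load vector* is a nonnegative vector on $\mathcal G$ with sum $N$.

We regard load vectors, and also $\mathcal D$, as measures of mass $N$. Let $W(\mu,\nu)$ be the minimum cost of transporting $\mu$ to $\nu$ with unit costs $\Delta$. The Wasserstein distance $W^{1/z}$ satisfies the triangle inequality.

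For an integer $a$, let $\kappa_h(a)$ be the minimum of $\sum_ia_i\Delta(i,h)$ over all choices of at most $k_h$ facilities with $h(i)=h$ and loads $a_i\in L_i$ summing to $a$. It is infinite if no such choice exists. A knapsack-type dynamic program computes these values in polynomial time. Put $\kappa(u)=\sum_h\kappa_h(u_h)$.

An integer load vector $u$ with $\kappa(u)<\infty$ yields a feasible solution. Transport the clients to $u$ by an optimal integral flow, and distribute those arriving at $h$ among the facilities that attain $\kappa_h(u_h)$. By Minkowski's inequality,

$$\mathrm{cost}^{1/z}\le W(\mathcal D,u)^{1/z}+\kappa(u)^{1/z}.\tag{5}$$

The optimal solution gives the load vector $u_h^*=\sum_{t:h_t=h}|\mathcal D_t^*|$. By (3) and (4),

$$\kappa(u^*)\le(1+\epsilon)\,\mathrm{opt},\qquad W(\mathcal D,u^*)\le2^z(1+\epsilon)\,\mathrm{opt}.\tag{6}$$

▶ **Lemma 5.** *In time $(1/\epsilon)^{O(k)}n^{O(1)}$, one can draw a load vector $v$ such that $W(v,u^*)=O(\epsilon^{z+1})\,\mathrm{opt}$ with probability $\epsilon^{O(k)}$.*

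**Proof.** The load vectors $v$ with $W(\mathcal D,v)\le8U$ form a polytope $K$ of dimension less than $k$. It contains $u^*$ and is the projection of an explicit linear program.

Let $\delta=\epsilon^{z+1}$. The set $(1-\delta)u^*+\delta K$ lies in $K$ and has at least a $\delta^k$ fraction of its volume, measured in the affine hull of $K$. Every point $v=(1-\delta)u^*+\delta v'$ of this set satisfies

$$W(v,u^*)\le\delta\,W(v',u^*)\le\delta\,2^z\cdot8U.$$

One can sample from such a polytope within total variation distance $\eta$ of uniform, in time polynomial in its encoding length and $1/\eta$ [9]. Take $\eta=\delta^k/2$. If $U>0$, representing $v$ with polynomially many bits adds at most $\delta U$ to the bound. If $U=0$, then $K=\{u^*\}$, because the points of $\mathcal H$ have distinct locations. ◀

▶ **Lemma 6.** *Given $v$, an integer load vector $u$ minimizing $\kappa(u)+\epsilon^{-z}W(v,u)$ can be found in time $9^k(n/\epsilon)^{O(1)}$.*

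**Proof.** We use a recursion over subsets in the style of Dreyfus and Wagner [8]. Create a source with supply $v_h$ and a sink for each $h\in\mathcal G$. For every $u$, some optimal transport is supported on a spanning tree of the complete bipartite graph between sources and sinks.

For a node set $X$, a root $r\in X$ and $a\in\{0,\dots,N\}$, let $A[X,r,a]$ be the minimum cost of the following data:

- a tree on $X$ in this bipartite graph;
- integer loads on the sinks of $X$ that sum to $a$;
- a nonnegative flow on the tree that balances every node except possibly $r$.

The cost is the sum of the $\kappa$-values of the sinks plus $\epsilon^{-z}$ times the transport cost. A single sink $h$ has value $\kappa_h(a)$. A single source has value zero if $a=0$, and infinity otherwise.

For $|X|>1$, removing an edge $rr'$ splits the tree into a part $X\setminus X'$ rooted at $r$ and a part $X'$ rooted at $r'$. If $X'$ has total load $a'$ and total supply $v(X')$, the flow on $rr'$ is determined. It equals $v(X')-a'$ if $r'$ is a source, and $a'-v(X')$ if $r'$ is a sink. We minimize

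$$A[X\setminus X',r,a-a']+A[X',r',a']+\epsilon^{-z}\Delta(r,r')\cdot\mathrm{flow}$$

over all choices in which $r$ and $r'$ are on opposite sides and this flow is nonnegative. For the full node set and $a=N$, the root is balanced as well, so this entry is the desired optimum. There are at most $3^{2k}$ pairs $(X,X')$. ◀

Suppose Lemma 5 succeeds, and let $u$ come from Lemma 6. Comparing $u$ with $u^*$ gives $\kappa(u)+\epsilon^{-z}W(v,u)\le(1+O(\epsilon))\,\mathrm{opt}$. In particular, $W(v,u)=O(\epsilon^z)\,\mathrm{opt}$. By (5) and (6),

$$\mathrm{cost}^{1/z}\le W(\mathcal D,u^*)^{1/z}+W(u^*,v)^{1/z}+W(v,u)^{1/z}+\kappa(u)^{1/z}\le(3+O(\epsilon))\,\mathrm{opt}^{1/z}.$$

▶ **Theorem 7.** *Clustering with arbitrary sets of admissible loads has a randomized $(3^z+\epsilon)$-approximation algorithm with running time $(1/\epsilon)^{O(k)}n^{O(1)}$. The algorithm violates no constraint.*

### 3.2 Priority clustering

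Here clients and facilities have priorities, and a client can only use a facility of equal or higher priority. At most $k_p$ facilities of priority $p$ may be opened, and the budgets $k_p$ sum to the parameter $k$ of the instance. We first develop tools that the remaining problems share.

A *slot system* consists of disjoint nonempty sets $\mathcal F_1,\dots,\mathcal F_k\subseteq\mathcal F$ and radii $r_t\ge0$, where $\mathcal F_t$ has diameter at most $2r_t$. A *transversal* contains one facility from each slot $\mathcal F_t$. For $i\in\mathcal F_t$, define $\hat d(j,i)=\max\{d(j,i),r_t\}$ and $\hat\Delta=\hat d^z$. Then $\Delta\le\hat\Delta$, and

$$\hat d(j,i')\le3\,\hat d(j,i)\qquad\text{for all }i,i'\in\mathcal F_t.\tag{7}$$

The next lemma combines (3) with the balls of [5] and color coding [2, 6].

▶ **Lemma 8.** *Fix any numbering of the optimal facilities. In time $(k/\epsilon)^{O(k)}n^{O(1)}$, one can list slot systems such that, with constant probability, one of them has $c_t^*\in\mathcal F_t$ for all $t$ and*

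$$\sum_t\sum_{j\in\mathcal D_t^*}\hat\Delta(j,c_t^*)\le C^*+O(\epsilon)\,\mathrm{opt}.$$

**Proof.** Let $N=\sum_t|\mathcal D_t^*|$, which is known from the input. Guess $h_t$. Also guess $r_t^z$, the least number of the form $(1+\epsilon)^a\epsilon U/N$, with integer $a\ge0$, that is at least $R_t^z$. Since $R_t^z\le2U$, there are $O(\epsilon^{-1}\ln(N/\epsilon))$ choices for each $r_t$. The inequality $(\ln x)^k\le k!\,x$ for $x\ge1$ gives the claimed bound on the number of guesses.

Color the facilities independently and uniformly with $k$ colors. Let $\mathcal F_t$ consist of the facilities of color $t$ within distance $r_t$ of $h_t$. With probability $k^{-k}$, each $c_t^*$ has color $t$. The cost bound follows from (3) and $r_t^z\le(1+\epsilon)R_t^z+\epsilon U/N$. ◀

▶ **Lemma 9.** *Consider a slot system in which each client $j$ has a set of at least $l_j$ permitted slots, and must be served by $l_j$ open facilities from these slots. In polynomial time, one can draw a transversal whose expected cost is at most $\gamma_z$ times the minimum $\hat\Delta$-cost of a transversal.*

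**Proof.** Solve the relaxation

$$\min\sum_{i,j}\hat\Delta(j,i)x_{ij}\quad\text{s.t.}\quad\sum_{i\in\mathcal F_t}y_i=1,\quad\sum_ix_{ij}=l_j,\quad0\le x_{ij}\le y_i,$$

with $x_{ij}=0$ outside the permitted slots of $j$. In each slot independently, open one facility, choosing $i$ with probability $y_i$.

Fix $j$, put $l=l_j$, and define $m(\rho)=\sum_{i:\hat\Delta(j,i)\le\rho}x_{ij}$. The fractional cost of $j$ is $\int_0^\infty(l-m(\rho))\,d\rho$.

For a given $\rho$, let $a$ count the permitted slots in which every facility has $\hat\Delta(j,i)\le\rho$. By (7), these include all slots contributing to $m(\rho/3^z)$. Each slot contributes at most one, so $a\ge m(\rho/3^z)$. Let $Z$ count the other permitted slots whose open facility has $\hat\Delta(j,i)\le\rho$. This is a sum of independent indicators with mean $\mu\ge m(\rho)-a$. The $\hat\Delta$-cost of $j$ equals $\int_0^\infty\max\{0,l-a-Z\}\,d\rho$.

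Suppose $b=l-a\ge1$. We use the standard correlation gap argument. Throw the $Z$ slots independently into $b$ bins, uniformly at random. Each bin is nonempty with probability at least $1-e^{-\mu/b}$, so

$$\mathbf E\min\{b,Z\}\ge b(1-e^{-\mu/b})\ge(1-1/e)\min\{b,\mu\}\ge(1-1/e)(m(\rho)-a).$$

Consequently,

$$\mathbf E\max\{0,l-a-Z\}\le(1-1/e)\big(l-m(\rho)\big)+\frac1e\big(l-m(\rho/3^z)\big).$$

This also holds when $b\le0$, because the left side is then zero. Integrating over $\rho$ gives the factor $1-1/e+3^z/e=\gamma_z$. ◀

For priority clustering, apply Lemma 8 and guess the priority of each $c_t^*$ among those with a positive budget. Remove from $\mathcal F_t$ all facilities of other priorities. For the correct guess, every transversal respects the budgets. Permit each client the slots of sufficiently high priority, and apply Lemma 9 with $l_j=1$.

▶ **Theorem 10.** *Priority clustering has a randomized $(\gamma_z+\epsilon)$-approximation algorithm with running time $(k/\epsilon)^{O(k)}n^{O(1)}$.*

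### 3.3 Fault tolerant clustering

Each client $j$ now pays for its $l_j$ nearest distinct open facilities, where the requirements $l_j\ge1$ may differ. Lemma 9 handles this objective. It remains to find a suitable slot system in single-exponential time.

Draw $s=\lceil80k\epsilon^{-2z}\rceil$ further clients independently, with probabilities proportional to $l_j\Phi(j,\mathcal H)$. Skip this step if all these weights vanish. Let $\mathcal P$ consist of $\mathcal H$ and the new clients. Call a facility $i$ *isolated* if no $p\in\mathcal P$ satisfies

$$\epsilon R(i)<d(p,h(i))\le2R(i)/\epsilon.$$

An isolated optimal facility can be replaced by any facility at least as close to $h_t$, as the next lemma shows.

▶ **Lemma 11.** *Let $M_t=\{j\in\mathcal D_t^*:2\epsilon R_t<d(j,h_t)\le R_t/\epsilon\}$.*

*(a) If $d(i,h_t)\le R_t$ and $j\in\mathcal D_t^*$, then $d(j,i)\le(1+4\epsilon)\max\{d(j,c_t^*),R_t\}+2R_t\mathbf 1[j\in M_t]$.*

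*(b) With probability at least $9/10$, we have $\sum_{t:\,c_t^*\text{ isolated}}|M_t|R_t^z\le\epsilon^z\,\mathrm{opt}$.*

**Proof.** (a) We always have $d(j,i)\le d(j,c_t^*)+2R_t$, which settles the case $j\in M_t$. If $d(j,h_t)\le2\epsilon R_t$, then $d(j,i)\le(1+2\epsilon)R_t$. If $d(j,h_t)>R_t/\epsilon$, then $d(j,c_t^*)\ge R_t/(2\epsilon)$, so $2R_t\le4\epsilon\,d(j,c_t^*)$.

(b) Suppose $c_t^*$ is isolated. Then no new sample belongs to $M_t$. Moreover, no point of $\mathcal H$ is within $\epsilon R_t$ of a client of $M_t$, since such a point would contradict isolation. Hence $|M_t|(\epsilon R_t)^z\le\phi_t$, where $\phi_t=\Phi(M_t,\mathcal H)$.

The total sampling weight is at most $8\,\mathrm{opt}$ by (4). If it is zero, every $\phi_t$ vanishes and we are done. Otherwise, all samples miss $M_t$ with probability at most $\exp(-s\phi_t/(8\,\mathrm{opt}))$. As $xe^{-x}\le1$, the expectation of the sum in (b) is at most $k\epsilon^{-z}\cdot8\,\mathrm{opt}/s\le\epsilon^z\,\mathrm{opt}/10$. Apply Markov's inequality. ◀

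The other facilities are covered by few balls. The count is similar to the size bound for compressed net-trees [13].

▶ **Lemma 12.** *In polynomial time, the non-isolated facilities can be partitioned into $O(|\mathcal P|\epsilon^{-1}\log(1/\epsilon))$ classes. Each class lies in a ball whose radius is at most $(1+3\epsilon)R(i)$ for all members $i$ of the class.*

**Proof.** Order $\mathcal P$ by farthest-first traversal. Let $\lambda(p)$ be the distance from $p$ to its predecessors, with $\lambda=\infty$ for the first point. For $x>0$, the points of $\mathcal N(x)=\{p:\lambda(p)>x\}$ are more than $x$ apart, and every point of $\mathcal P$ is within $x$ of $\mathcal N(x)$.

Let $i$ be non-isolated, with witness $p$, and write $R=R(i)>0$. Let $\rho$ be the integer power of $1+\epsilon$ in $[R,(1+\epsilon)R)$, and put $x=\epsilon\rho/8<\epsilon R/4$. Let $g$ and $g'$ be the points of $\mathcal N(x)$ nearest to $h(i)$ and $p$, respectively. Then $0<d(g,g')\le3\rho/\epsilon$. Put $i$ in the class $(g,\rho)$. This class lies in the ball around $g$ of radius $(1+\epsilon)\rho\le(1+3\epsilon)R$.

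Fix $\rho$, and let $S_\rho=\mathcal N(\epsilon\rho/8)\setminus\mathcal N(6\rho/\epsilon)$. If a class $(g,\rho)$ occurs and $g\notin S_\rho$, then $g\in\mathcal N(6\rho/\epsilon)$, so its neighbor $g'$ lies in $S_\rho$. Two such centers $g$ are more than $6\rho/\epsilon$ apart and cannot share a neighbor. Thus at most $2|S_\rho|$ classes use $\rho$.

Finally, $p\in S_\rho$ means $\epsilon\rho/8<\lambda(p)\le6\rho/\epsilon$. For each $p$, this holds for $O(\epsilon^{-1}\log(1/\epsilon))$ values of $\rho$. ◀

The *type* of a non-isolated facility is its class. The type of an isolated facility $i$ is $h(i)$. There are $k\epsilon^{-O(1)}$ types, so we can guess the number of optimal facilities of every type among $(1/\epsilon)^{O(k)}$ possibilities. For a type with guessed number $m\ge1$, we create $m$ slots.

- For an isolated type $h$, take the $m$ facilities of this type that are nearest to $h$. Each forms a singleton slot of radius zero. Match them to the optimal facilities of the type in order of distance from $h$. Each $c_t^*$ is then matched to a facility $\tilde c_t$ with $d(\tilde c_t,h_t)\le R_t$.
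- For a non-isolated type, color its facilities randomly with $m$ colors. Each color class forms a slot with the radius from Lemma 12. The optimal facilities of the type receive distinct colors with probability $m!/m^m\ge e^{-m}$. For these facilities, put $\tilde c_t=c_t^*$.

With probability at least $e^{-k}$, the facilities $\tilde c_t$ form a transversal. Serving $\mathcal D_t^*$ by $\tilde c_t$ gives each client $l_j$ distinct facilities. By Lemmas 11 and 12, inequality (3) and Minkowski's inequality,

$$\Big(\sum_t\sum_{j\in\mathcal D_t^*}\hat\Delta(j,\tilde c_t)\Big)^{1/z}\le(1+4\epsilon)\big((1+\epsilon)\,\mathrm{opt}\big)^{1/z}+2\epsilon\,\mathrm{opt}^{1/z}.$$

Lemma 9, with all slots permitted, completes the algorithm.

▶ **Theorem 13.** *Fault tolerant clustering with arbitrary requirements has a randomized $(\gamma_z+\epsilon)$-approximation algorithm with running time $(1/\epsilon)^{O(k)}n^{O(1)}$.*

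### 3.4 Clustering with service installation costs

Each client $j$ requests a service $\sigma(j)$ and must use an open facility where this service is installed. Installing $\sigma$ at $i$ costs $f_i(\sigma)\ge0$. The objective is the sum of the installation and connection costs.

As in [10, 19], the facilities are totally ordered so that $i\preceq i'$ implies $f_i(\sigma)\le f_{i'}(\sigma)$ for every $\sigma$. Let $\mathcal D_\sigma$ be the set of clients requesting $\sigma$, and discard the services that nobody requests.

Number the optimal facilities so that $c_1^*\prec\dots\prec c_k^*$, and take the slot system of Lemma 8. We first make the installation costs uniform within each slot. For $\tau\in\mathcal F^k$, define $V(\tau)=\sum_\sigma V_\sigma(\tau)$, where

$$V_\sigma(\tau)=\min_{\emptyset\ne T\subseteq[k]}\Big(\sum_{t\in T}f_{\tau_t}(\sigma)+\sum_{j\in\mathcal D_\sigma}\min_{t\in T}\hat\Delta(j,c_t^*)\Big).$$

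Lemma 8 gives $V(c^*)\le(1+O(\epsilon))\,\mathrm{opt}$ for $c^*=(c_1^*,\dots,c_k^*)$.

▶ **Lemma 14.** *In time $(k/\epsilon)^{O(k)}n^{O(1)}$, one can list vectors $\tau$ such that one of them satisfies $c_t^*\preceq\tau_t$ for all $t$ and $V(\tau)\le V(c^*)+\epsilon U$.*

**Proof.** We choose $\tau_1,\tau_2,\dots$ in turn. Write $\tau^{(t)}=(\tau_1,\dots,\tau_t,c_{t+1}^*,\dots,c_k^*)$. We maintain $V(\tau^{(t)})\le V(c^*)+t\epsilon U/k$. At step $t$, compute

$$B_\sigma=\min_{\emptyset\ne T\subseteq[t-1]}\Big(\sum_{s\in T}f_{\tau_s}(\sigma)+\sum_{j\in\mathcal D_\sigma}\min_{s\in T}\max_{i\in\mathcal F_s}\hat\Delta(j,i)\Big),$$

with $B_\sigma=\infty$ if $t=1$. The function $\Psi(i)=\sum_\sigma\min\{f_i(\sigma),B_\sigma\}$ is nondecreasing along the order.

Let $T$ attain $V_\sigma(\tau^{(t-1)})$. If $T$ contains some $s\ge t$, then $f_{c_t^*}(\sigma)\le f_{c_s^*}(\sigma)\le V_\sigma(\tau^{(t-1)})$. Otherwise, (7) gives $B_\sigma\le3^zV_\sigma(\tau^{(t-1)})$. Hence $\Psi(c_t^*)\le3^zV(\tau^{(t-1)})=O(U)$.

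Guess the least multiple of $\epsilon U/k$ that is at least $\Psi(c_t^*)$, among $O(k/\epsilon)$ possibilities. Let $\tau_t$ be the last facility at which $\Psi$ does not exceed this value. Then $c_t^*\preceq\tau_t$ and $\Psi(\tau_t)-\Psi(c_t^*)\le\epsilon U/k$.

It remains to bound the increase of $V_\sigma$. Put $f=f_{c_t^*}(\sigma)$ and $f'=f_{\tau_t}(\sigma)\ge f$. If $t\notin T$, then $V_\sigma$ does not increase. If $t\in T$, its old value is at least $f$. Its new value is at most $B_\sigma$, and is also at most the old value plus $f'-f$. In both cases, the increase is at most $\min\{f',B_\sigma\}-\min\{f,B_\sigma\}$. Summing over $\sigma$ bounds the increase of $V$ by $\Psi(\tau_t)-\Psi(c_t^*)$. ◀

Remove from $\mathcal F_t$ the facilities that come after $\tau_t$. Installing $\sigma$ anywhere in slot $t$ now costs at most $f_{\tau_t}(\sigma)$.

For the analysis, fix sets $T_\sigma$ attaining $V_\sigma(\tau)$, and let $t(j)\in T_{\sigma(j)}$ be the slot used by client $j$. Put

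$$a_j=\hat\Delta(j,c_{t(j)}^*),\qquad I^*=\sum_\sigma\sum_{t\in T_\sigma}f_{\tau_t}(\sigma),$$

so that $V(\tau)=I^*+\sum_ja_j$. We call this the *reference solution*.

**The convex program.** Use nonnegative variables $y_i$, $w_{i\sigma}$ and $x_{ij}$ for the facilities in the slots, subject to

$$\sum_{i\in\mathcal F_t}y_i=1,\qquad w_{i\sigma}\le y_i,\qquad x_{ij}\le w_{i\sigma(j)},\qquad\sum_ix_{ij}=1.$$

Define

$$I=\sum_t\sum_{i\in\mathcal F_t}\sum_\sigma f_{\tau_t}(\sigma)w_{i\sigma},\qquad\theta_j(\rho)=\sum_{i:\hat\Delta(j,i)\le\rho}x_{ij}.$$

We minimize

$$I+\sum_j\int_0^\infty\frac{(1-\theta_j(\rho))(3-\theta_j(\rho))}4\,d\rho.$$

Each integral is a finite sum. This is therefore a convex quadratic program, which can be solved exactly in polynomial time [15]. Optimizing an auxiliary objective in this way is in the spirit of the non-oblivious potential of Filmus and Ward [11].

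The integrand has derivative $-\omega(\theta)$, where $\omega(\theta)=1-\theta/2$. The reference solution is feasible and has $\theta_j(\rho)=\mathbf 1[\rho\ge a_j]$. At the optimum, the directional derivative toward the reference solution is nonnegative. This gives

$$I+\sum_j\Lambda_j\le I^*,\qquad\text{where}\quad\Lambda_j=\int_{a_j}^\infty\omega(\theta_j)(1-\theta_j)\,d\rho-\int_0^{a_j}\omega(\theta_j)\theta_j\,d\rho.\tag{8}$$

We will use two inequalities for $\theta\in[0,1]$:

$$e^{-\theta}\le1-\omega(\theta)\theta,\qquad e^{-\theta}-\frac1e+\frac{(1-\theta)^2}e\le\omega(\theta)(1-\theta).\tag{9}$$

The first is Taylor's bound. For the second, put $u=1-\theta$ and use $e^u\le1+u+(e-2)u^2$. The right side then exceeds the left by at least $(\frac12-\frac1e)(u-u^2)\ge0$.

**The rounding.** In each slot $t$ independently, open one facility $i_t$, choosing $i$ with probability $y_i$. Then install each service optimally by trying all subsets of the $k$ open facilities.

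▶ **Lemma 15.** *The expected cost of the resulting solution is at most $\gamma_zV(\tau)$.*

**Proof.** The last step is optimal, so it suffices to exhibit one random installation with this expected cost. It may depend on the reference solution.

For each $\sigma$, put $i_t$ into a set $\mathcal A_\sigma$ with probability $w_{i_t\sigma}/y_{i_t}$, independently over the slots. Install $\sigma$ on $\mathcal A_\sigma$. The expected cost of these installations is at most $I$. Let $b_j=\min_{i\in\mathcal A_{\sigma(j)}}\hat\Delta(j,i)$, which is infinite if the set is empty. Independence of the slots and $x_{ij}\le w_{i\sigma(j)}$ give

$$\Pr[b_j>\rho]\le e^{-\theta_j(\rho)}.\tag{10}$$

We now add backup installations, so that every client is served.

*Case $z=2$.* Also install $\sigma$ at $i_t$ for every $t\in T_\sigma$. This costs at most $I^*$. By (7), client $j$ pays at most $\min\{b_j,9a_j\}$. Apply the first inequality of (9) on $[0,a_j]$ and the second on $[a_j,9a_j]$. The expected payment of $j$ is at most

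$$\int_0^{9a_j}e^{-\theta_j(\rho)}\,d\rho\le(1+8/e)a_j+\Lambda_j.$$

By (8), the total is at most $2I^*+(1+8/e)\sum_ja_j\le\gamma_2V(\tau)$.

*Case $z=1$.* We can no longer afford every backup. We omit a backup when its clients can be routed through a neighboring client, an idea related to the rounding of Chudak and Shmoys [4].

Independently of all other choices, draw $q\in[0,1]$ with $\Pr[q>\theta]=(1-\theta)^2$. Then $\mathbf E[e^{-q}]=\int_0^12(1-\theta)e^{-\theta}\,d\theta=2/e$. For each client, put $Q_j=\min\{\rho\ge0:\theta_j(\rho)\ge q\}$.

Consider $\sigma$ and $t\in T_\sigma$ such that $S=\{j\in\mathcal D_\sigma:t(j)=t\}$ is nonempty. Let $j'\in S$ minimize $a_{j'}+Q_{j'}$. Install $\sigma$ at $i_t$ as a backup exactly when $b_{j'}>Q_{j'}$. Given $q$, both $j'$ and $Q_{j'}$ are fixed, so (10) bounds the probability of this event by $e^{-q}$. The expected cost of all backups is thus at most $(2/e)I^*$.

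Let $j\in S$. If the backup is installed, then $j$ pays at most $3a_j$. Otherwise, $j$ reaches $\mathcal A_\sigma$ through $c_t^*$ and $j'$, along a path of length at most

$$a_j+a_{j'}+Q_{j'}\le2a_j+Q_j.$$

In either case, $j$ pays at most $\min\{b_j,\ 2a_j+\max\{a_j,Q_j\}\}$.

Write $a=a_j$ and $\theta=\theta_j$. The variables $b_j$ and $Q_j$ are independent, and $\Pr[Q_j>\rho]=(1-\theta(\rho))^2$. Hence the expected payment of $j$ is at most

$$\int_0^{3a}e^{-\theta(\rho)}\,d\rho+\int_{3a}^\infty e^{-\theta(\rho)}\big(1-\theta(\rho-2a)\big)^2\,d\rho.$$

For $\rho\ge a$, split $e^{-\theta(\rho)}$ into the nonnegative terms $1/e$ and $e^{-\theta(\rho)}-1/e$. In the last integral, bound the square by 1 when it multiplies the second term, and shift the variable by $2a$ when it multiplies the first. The payment is then at most

$$\int_0^ae^{-\theta}\,d\rho+\frac{2a}e+\int_a^\infty\Big(e^{-\theta}-\frac1e+\frac{(1-\theta)^2}e\Big)\,d\rho\ \le\ (1+2/e)a+\Lambda_j,$$

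where the inequality is (9). By (8), the total expected cost is at most

$$I+\frac2eI^*+\Big(1+\frac2e\Big)\sum_ja_j+\sum_j\Lambda_j\ \le\ \Big(1+\frac2e\Big)\Big(I^*+\sum_ja_j\Big)=\gamma_1V(\tau).\qquad◀$$

Lemmas 8, 14 and 15 give the following result.

▶ **Theorem 16.** *Clustering with ordered service installation costs has a randomized $(\gamma_z+\epsilon)$-approximation algorithm with running time $(k/\epsilon)^{O(k)}n^{O(1)}$.*

Using a single priority, unit requirements or zero installation costs recovers unconstrained clustering. Hence, under randomized Gap-ETH, the constant $\gamma_z$ in Theorems 10, 13 and 16 cannot be lowered by any randomized FPT($k$) algorithm [5]. We make no such claim for the constant $3^z$ in Theorem 7. The technique of [16] is not needed for this conclusion, but it strengthens the $k$-median lower bound to running time $f(k)n^{o(k)}$.
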